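# Weisfeiler–Lehman goes Markov: Temporal Correlation Lets a Dynamic Graph Neural Network See Its Entire Receptive Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic Graph Neural Network that applies $L$ message-passing layers to each snapshot, followed by a recurrent network, is limited by the dynamic Weisfeiler–Lehman test. We ask what this limit amounts to when the snapshots are random views of one underlying graph. Let every edge, and one binary attribute per node, switch on and off according to independent two-state Markov chains. We prove that the law of the color sequence of a single node determines its $L$-hop neighborhood up to isomorphism, provided that the chains are correlated in time, however weakly. Even with unique identifiers, $L$ layers could see no more. For independent snapshots, the statement is false for every $L\ge2$. It holds without any attributes if nodes appear and disappear at a generic rate. Consequently, these networks approximate in probability exactly the functions of the $L$-hop neighborhood, with no Weisfeiler–Lehman restriction on the underlying graph.

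## 1. Introduction

Many dynamic graphs are changing views of a structure that does not itself change. Radio links fail and recover, devices fall asleep, and acquaintances meet only now and then. The quantity to be learned is often a property of the underlying structure, which we call the *footprint*.

A standard model for such data is the discrete Dynamic Graph Neural Network (DGNN). It processes each snapshot by message passing and feeds the successive embeddings of a node to a recurrent network. Beddar-Wiesing et al. [1] characterized its expressive power. Their dynamic 1–WL test colors each snapshot separately and carries the same information as the sequence of unfolding trees of a node. DGNNs approximate in probability the dynamic systems that respect this test.

That characterization compares two given sequences of snapshots. It does not say which *footprints* can be told apart. There are reasons to expect few. Nodes are anonymous, and the recurrent state never enters the message passing. A node is therefore not told which part of its current tree corresponds to which part of the previous one. This leads to our question.

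> What can one node learn about the footprint from its own sequence of depth-$L$ unfolding trees?

We answer it for Markovian dynamics. The contributions are the following.

- If the edges and one bit per node flicker with nonzero temporal correlation, the law of the sequence determines exactly the $L$-hop neighborhood. For generic correlations, the bit may instead decide whether the node exists.
- Correlation is necessary. For every $L\ge2$, two non-isomorphic neighborhoods with $9L+10$ nodes give the same law when the snapshots are independent.
- If only the edges flicker, $L$ layers count every connected rooted pattern with at most $L$ nodes. In particular, $N$ layers identify connected footprints with at most $N$ nodes.
- We derive an approximation theorem for DGNNs of hidden and state dimension one, with isomorphism in place of 1–WL equivalence.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the results on unfolding trees, and Section 5 turns them into approximation results. Section 6 concludes. The proofs are in Appendix A.

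## 2. Related Work

Static message passing is bounded by the 1–WL test [2, 3]. Besides [1], temporal architectures have been compared with various temporal WL tests in [4, 5, 6]. These works concern fixed dynamic graphs, not the law of a random one.

Unique identifiers give an $L$-layer network full access to its receptive field [7], and random real features supply such identifiers [8, 9]. Nerem et al. [10] study finite random palettes with independent trials. The closest result to ours is due to Papp et al. [11], who show that independent node dropouts determine the $L$-hop neighborhood *if port numbers are supplied*. Without ports, they exhibit two neighborhoods that agree under dropouts of at most two nodes. We show that without ports no number of independent dropouts suffices, whereas correlated flickering of nodes and edges needs neither ports nor identifiers.

Our edge dynamics is that of edge-Markovian graphs [12] and dynamical percolation [13]. Inferring a graph from a random process watched locally was proposed by Benjamini and Lovász [14]; see [15] for the noisy voter model.

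The proofs borrow four ideas: the operator description of hidden Markov processes [16], the manipulation of a spin system by pulses that address whole classes of spins [17], Lovász's passage from homomorphisms to injective homomorphisms [18], and a trace identity for $2\times2$ matrices of the kind studied by Horowitz [19].

## 3. Notation and Preliminaries

A footprint $(G,v)$ is a finite simple graph $G=(V,E)$ with a root $v$. All homomorphisms and isomorphisms preserve roots, and $L\ge1$ throughout.

| Notation | Meaning |
|---|---|
| $V_\ell$ | nodes at distance $\ell$ from $v$ in $G$ |
| $E_\ell$ | edges whose nearest endpoint lies in $V_{\ell-1}$ |
| $\operatorname{inj}(F,G)$ | number of injective homomorphisms from $F$ to $G$ |
| root path of length $k$ | a path $(p_0,\dots,p_k)$ of distinct nodes with $p_0=v$ |

**Definition 3.1 (Ball).** The *$L$-ball* $B_L(G,v)$ is the rooted graph with nodes $V_0\cup\dots\cup V_L$ and edges $E_1\cup\dots\cup E_L$. It is the part of $G$ that can influence $v$ in $L$ rounds of message passing.

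**Definition 3.2 (Binary Chain).** A *$(p,\rho)$-chain* is the stationary Markov chain on $\{0,1\}$ with $\pi(1)=p$, $\pi(0)=1-p$ and
$$\mathbb P(a\to b)=\rho\,\mathbf 1[a=b]+(1-\rho)\pi(b).$$
All four transition probabilities are assumed positive, so $0<p<1$ and $|\rho|<1$. The number $\rho$ is the correlation of consecutive values. For $\rho=0$ the values are independent.

**Definition 3.3 (Flickering Graph).** Give each edge $e$ a $(p_E,\rho_E)$-chain $x_e(t)$ and each node $u$ a $(p_V,\rho_V)$-chain $y_u(t)$, all mutually independent. We consider three dynamic graphs $(G_t)_{t\ge0}$.

- **Model E (edges).** $G_t$ has all nodes, and the edges with $x_e(t)=1$.
- **Model A (attributes).** As in Model E, and node $u$ has attribute $y_u(t)$.
- **Model N (nodes).** As in Model E, but the nodes with $y_u(t)=0$ are deleted.

All other attributes are zero. When two footprints are compared, the parameters are the same for both.

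**Definition 3.4 (Trace).** The unfolding tree $\mathbf T^L_v(t)$ is the tree of walks of length at most $L$ from $v$ in $G_t$, up to isomorphism. Each walk is labeled by the attribute of its last node. The tree is empty if $v$ is absent. The *$L$-trace* of $(G,v)$ is the random sequence $(\mathbf T^L_v(t))_{t\ge0}$.

By [1], the $L$-trace is equivalent to the color sequence of $v$ after $L$ iterations of the dynamic 1–WL test.

**Definition 3.5 (DGNN).** An $L$-layer DGNN starts from the attributes of $G_t$ and computes
$$h_u^{(i)}(t)=\mathrm{COMBINE}^{(i)}\Big(h_u^{(i-1)}(t),\ \mathrm{AGGREGATE}^{(i)}\{\!\{h_w^{(i-1)}(t): uw\in E(G_t)\}\!\}\Big)$$
for $i=1,\dots,L$. Absent nodes have embedding $0$. It then sets
$$q_v(0)=h_v^{(L)}(0),\qquad q_v(t)=f\big(q_v(t-1),h^{(L)}_v(t)\big),\qquad \varphi(t,G,v)=\mathrm{READOUT}(q_v(t)).$$

This is the node-focused form of the model in [1]. Its output is a function of the $L$-trace.

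## 4. Weisfeiler–Lehman and Unfolding Trees in Distribution

### 4.1. Equivalence for Correlated Snapshots

The trace depends only on the chains inside the ball. Our main result says that its law loses nothing else.

**Theorem 4.1.1 (The Trace Determines the Ball).** *Let $\rho_E,\rho_V\ne0$. Consider Model A, or Model N with $\log|\rho_E|/\log|\rho_V|$ irrational. Then two footprints have $L$-traces with the same law if and only if their $L$-balls are isomorphic.*

The proof is in Apx. A.3. Signed combinations of trace probabilities isolate histories in which the bits change one at a time according to a program. Our program stores the current branch of a depth-first search as a path of active edges, and it uses the node bits as pointers into this path. Positions on the path then serve as identifiers. The path may be far longer than $L$, so that no single unfolding tree displays it.

### 4.2. Equivalence for Independent Snapshots

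For a cyclic word $s=s_1\dots s_9$ over $\{0,1,2\}$ and $L\ge2$, construct $G_s$ as follows. Take a cycle $u_1z_1u_2z_2\dots u_9z_9$. Attach $s_i$ leaves to $u_i$. Join a root $v$ to each $u_i$ by a separate path of length $L-1$. The graph $G_s$ is its own $L$-ball.

**Theorem 4.2.1 (Correlation Is Necessary).** *Let $L\ge2$, $s=010120122$ and $s'=010122012$. The footprints $G_s$ and $G_{s'}$ are not isomorphic. If $\rho_E=\rho_V=0$, their $L$-traces have the same law, both in Model A and in Model N.*

The proof is in Apx. A.4. It also covers $p_E=1$, where Model N becomes the node dropout of [11].

Thus, in Model A with a common correlation $\rho$ and $L\ge2$, **the law of the trace determines the ball if and only if $\rho\ne0$.**

### 4.3. Equivalence for Flickering Edges Alone

Theorem 4.1.1 cannot hold verbatim in Model E. There, splitting a node of $V_L$ into one leaf per incident edge does not change the trace. Additional depth nevertheless restores completeness.

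**Theorem 4.3.1.** *In Model E with $\rho_E\neq0$, suppose that the $L$-traces of $G$ and $H$ have the same law.*

1. *$\operatorname{inj}(F,G)=\operatorname{inj}(F,H)$ for every connected rooted graph $F$ with at most $L$ nodes.*
2. *If $G$ and $H$ are connected and have no root path of length $L$, they are isomorphic. This applies in particular to connected footprints with at most $L$ nodes.*

The proof is in Apx. A.5.

## 5. Approximation Capability of DGNNs

### 5.1. DGNNs for Flickering Graphs

Let $\mathcal D$ be a class of footprints whose $L$-balls have at most $N$ nodes. The footprints themselves may be arbitrarily large.

**Definition 5.1.1.** A function $\tau:\mathcal D\to\mathbb R^m$ is *$L$-approximable* if, for all $\varepsilon,\lambda>0$, there are a time $T$ and an $L$-layer DGNN such that
$$\mathbb P\big(\|\varphi(T,G,v)-\tau(G,v)\|\le\varepsilon\big)\ge1-\lambda\qquad\text{for every }(G,v)\in\mathcal D .$$

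**Theorem 5.1.2 (Universal Approximation on Footprints).** *A function is $L$-approximable if and only if it takes equal values on footprints whose $L$-traces have the same law. Smooth components with hidden and state dimension one suffice. In particular:*

1. *Under the hypotheses of Thm. 4.1.1, the $L$-approximable functions are exactly the functions of the isomorphism type of the $L$-ball.*
2. *In Model E with $\rho_E\ne0$, every isomorphism-invariant function on connected footprints with at most $N$ nodes is $N$-approximable.*

The proof is in Apx. A.6.

### 5.2. Discussion

- The theorem is consistent with [1], since the network still respects the dynamic 1–WL test on each sample path. The same network would see only 1–WL information about the footprint if nothing flickered.
- Two layers already separate footprints beyond any fixed level of the WL hierarchy. Take non-isomorphic graphs that $k$–WL does not distinguish [20], and add to each a root adjacent to all nodes. The resulting graphs are still $k$–WL equivalent, and each is its own $2$-ball.
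- The difficulty lies in reading only one node. With the histories of all nodes, Model E is trivial, because the degrees of two distinct nodes are correlated exactly when the nodes are adjacent.
- We make no claim of efficiency. Paths of lengths $L-1$ and $L$, rooted at an end, can be coupled to give equal trees unless all $L$ edges are active. Separating them with error $\lambda$ therefore requires $T+1\ge(1-2\lambda)p_E^{-L}$.

## 6. Conclusion and Future Work

On a flickering graph, the dynamic 1–WL test at one node determines in distribution its entire receptive field. This holds for arbitrarily weak temporal correlation and fails when the correlation vanishes.

We have not settled whether the irrationality assumption in Model N can be removed, or whether $L+1$ layers determine the $L$-ball in Model E. The optimal number of snapshots also remains to be found.

## A. Appendix

### A.1. The Algebra of Two Footprints

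In A.1–A.3 and A.5, the correlations are nonzero and the $L$-traces of $G$ and $H$ have the same law. We replace both graphs by their $L$-balls and call both roots $v$.

An *item* is an edge or, in Models A and N, a node. A *state* assigns bits to the items of one of the two graphs. Its basis vector is $|x,Y\rangle$, where $x$ is the set of edges with bit $1$ and $Y$ is the set of *lit* nodes, those with bit $1$. We abbreviate $|x,\emptyset\rangle$ to $|x\rangle$ and $|x,\{u\}\rangle$ to $|x,u\rangle$.

All matrices below are indexed by states and have one diagonal block for each graph. Each formula defines both blocks. Functions of the state are identified with diagonal matrices.

Each block acts on a tensor product of copies of $\mathbb C^2$, one per item. For a $2\times2$ matrix $M$, let $M_i$ act as $M$ on item $i$, and put $M[C]=\sum_{i\in C}M_i$. Let $\sigma=|1\rangle\langle0|$. Then
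$$U_C=\sigma[C]$$
switches on one item of $C$ in all possible ways.

For an item with parameters $(p,\rho)$, put $\phi=(\sqrt{1-p},\sqrt p)^\top$. The matrix $\rho I+(1-\rho)\phi\phi^\top$ is symmetric, has eigenvalues $1$ and $\rho$, and has entries $\sqrt{\pi(a)/\pi(b)}\,\mathbb P(a\to b)$. Let $K$ be the tensor product of these matrices. Let $\psi_G,\psi_H$ be the tensor products of the vectors $\phi$ in the two blocks. If $\Pi_\theta$ is the indicator that the depth-$L$ tree of $v$ is $\theta$, the square roots telescope and give
$$\psi_G^\top\,\Pi_{\theta_0}K\Pi_{\theta_1}\cdots K\Pi_{\theta_n}\,\psi_G=\mathbb P_G\big(\mathbf T^L_v(0)=\theta_0,\dots,\mathbf T^L_v(n)=\theta_n\big).$$

Let $\mathcal A$ be the complex algebra generated by $K$ and the $\Pi_\theta$. The $\Pi_\theta$ are mutually orthogonal projections with sum $I$, so the displayed words span $\mathcal A$. Hence
$$\psi_G^\top A\psi_G=\psi_H^\top A\psi_H\qquad(A\in\mathcal A).\tag{1}$$

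The algebra is closed under transposition. It also contains inverses, exponentials and arbitrary functions of its real symmetric elements, since each of these is a polynomial in its argument. We use four tools.

**Single flips.** Put $\Lambda_E=(I-\phi\phi^\top)[E]$ and $\mu_E=-\log\rho_E^2>0$, and likewise for $V$. In Model E, omit the node terms. Then
$$X:=\log K^2=-\mu_E\Lambda_E-\mu_V\Lambda_V\in\mathcal A .$$
This is where nonzero correlation is used. An off-diagonal entry of $X$ equals a constant $\kappa_E>0$ if the two states differ in exactly one item and that item is an edge. It equals $\kappa_V>0$ if that item is a node. All other off-diagonal entries vanish.

**Filtering.** For a real function $g\in\mathcal A$ and $A\in\mathcal A$, the matrix
$$[A]_g=\sum_{a<b}\mathbf 1_{g=b}\,A\,\mathbf 1_{g=a}\in\mathcal A$$
keeps exactly the transitions of $A$ along which $g$ increases.

**Complementing.** Call $C$ *controlled* if $U_C\in\mathcal A$. Then $M[C]\in\mathcal A$ for every traceless $M$, because $\sigma$, $\sigma^\top$ and their commutator span the traceless matrices. Conjugation by
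$$\exp\big(\tfrac\pi2(U_C-U_C^\top)\big)=\prod_{i\in C}(\sigma_i-\sigma_i^\top)$$
replaces each bit $b$ of $C$ by $1-b$. For disjoint controlled sets $C_1,\dots,C_n$ and a function $g\in\mathcal A$, let $\langle g\rangle_{C_1,\dots,C_n}\in\mathcal A$ be the sum of $g$ over all $2^n$ choices of sets to complement. If a monomial contains exactly one bit from each $C_i$, this operation simply deletes those factors.

**The empty state.** Suppose that a real orthogonal $O\in\mathcal A$ maps the all-zero state $|\emptyset\rangle$ to $\psi$ in both blocks. Applying (1) to $OAO^\top$ gives
$$\langle\emptyset|A|\emptyset\rangle_G=\langle\emptyset|A|\emptyset\rangle_H\qquad(A\in\mathcal A).\tag{2}$$
To construct $O$, note that $\exp(\vartheta(\sigma-\sigma^\top))|0\rangle=\phi$ for $\vartheta=\arcsin\sqrt p$. We write $\vartheta_E,\vartheta_V$ for the two angles.

### A.2. Counting with a Stack

Identify a root path $P$ with its edge set. The root path of length $0$ corresponds to $|\emptyset\rangle$.

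**Lemma A.2.1.** *Assume (2). Suppose that for all $0\le k\le n-2$ and $J\subseteq\{0,\dots,k-1\}$, the algebra contains matrices with the following actions.*

- *$\mathrm{PUSH}_{k,J}$ maps each root path $(p_0,\dots,p_k)$ to the sum of the root paths $(p_0,\dots,p_k,u)$ in which $u$ is adjacent to every $p_j$, $j\in J$.*
- *$\mathrm{POP}_k$ maps each root path of length $k+1$ to its initial part of length $k$.*

*Then $\operatorname{inj}(F,G)=\operatorname{inj}(F,H)$ for every connected rooted $F$ with at most $n$ nodes. If the hypothesis holds for all $n$, then $G\cong H$.*

*Proof.* Run a depth-first search of $F$ from its root. Every edge of $F$ joins a node to one of its ancestors in the search tree. When the search moves from depth $k$ to a new node, apply $\mathrm{PUSH}_{k,J}$, where $J$ lists the depths of the adjacent ancestors other than the parent. When it returns to depth $k$, apply $\mathrm{POP}_k$. Let $A$ be the resulting product.

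Expanding the product shows that $\langle\emptyset|A|\emptyset\rangle_G$ counts the homomorphisms $F\to G$ that are injective on every branch of the search tree. Grouping them by their fibers gives
$$\langle\emptyset|A|\emptyset\rangle_G=\sum_{\mathcal P}\operatorname{inj}(F/\mathcal P,G).$$
Here $\mathcal P$ ranges over the partitions of $V(F)$ in which no node shares a block with a proper ancestor. After parallel edges are merged, each $F/\mathcal P$ is a simple connected rooted graph. The discrete partition contributes $\operatorname{inj}(F,G)$, and every other quotient has fewer nodes. The first claim follows from (2) by induction on $|V(F)|$.

Balls are connected, so for the second claim we may take $F=G$ and $F=H$. Each graph then embeds in the other, and they are isomorphic. ∎

### A.3. Proof of Thm. 4.1.1

Isomorphic balls clearly give equal laws. For the converse we construct the matrices of Lem. A.2.1.

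Let $W_\ell\in\mathcal A$ be the number of nodes at depth $\ell$ in the unfolding tree. It is a sum of monomials in the bits, one for each walk of length $\ell$ from $v$ in the footprint. We repeatedly use the following fact.

$(*)$ *Such a walk uses only edges of $E_1,\dots,E_\ell$. It can use an edge of $E_\ell$ only in its last step, and then the preceding steps form a shortest path.*

**Lemma A.3.1.** *In Models E and A, the sets $E_1,\dots,E_L$ are controlled.*

*Proof.* Suppose that $E_1,\dots,E_{\ell-1}$ are controlled. A shortest path to $V_{\ell-1}$ has exactly one edge in each of them. By $(*)$,
$$g:=\langle W_\ell\rangle_{E_1,\dots,E_{\ell-1}}=r+\sum_{e\in E_\ell}c_ex_e .$$
Here $r$ depends only on edges of $E_1,\dots,E_{\ell-1}$, and $c_e\ge1$ counts the shortest paths to the endpoints of $e$ in $V_{\ell-1}$. The matrix $X'=X-\kappa_E\sum_{i<\ell}(U_{E_i}+U_{E_i}^\top)$ flips none of those earlier edges. Hence $[X']_g=\kappa_EU_{E_\ell}$. ∎

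For $C\subseteq E$, put
$$S_C=\sum_{e=uw\in C}y_uy_w\,\sigma_e .$$
This matrix switches on an edge of $C$ whose endpoints are both lit.

**Lemma A.3.2.** *Under the hypotheses of Thm. 4.1.1, the algebra contains $y_v$, $R:=U_V$ and $S:=S_E$.*

*Proof.* In both models, $y_v$ can be read from the tree.

*Model A.* Count the walks of length $\ell$ in the snapshot whose last two nodes are lit. This is a function of the tree. Applying $\langle\cdot\rangle_{E_1,\dots,E_{\ell-1}}$ gives
$$g=r+\sum_{e=uw\in E_\ell}c_e\,y_uy_wx_e,\qquad c_e\ge1,\tag{3}$$
where $r$ depends on no edge of $E_\ell,\dots,E_L$. Thus $[U_{E_\ell}]_g=S_{E_\ell}$. Summing over $\ell$ gives $S$.

Next, count the walks of length at most $L$ whose last node is lit, and apply $\langle\cdot\rangle_{E_1,\dots,E_L}$. The result is $g'=\sum_uc_u(x)y_u$, and a shortest path to $u$ shows that $c_u(x)\ge1$. Therefore
$$[X-\kappa_E(U_E+U_E^\top)]_{g'}=\kappa_VR .$$

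*Model N.* The matrices $\Lambda_E,\Lambda_V$ commute and have integer eigenvalues. Since $\mu_E/\mu_V$ is irrational, an eigenvalue of $X$ determines the corresponding eigenvalues of both. Hence $\Lambda_E,\Lambda_V\in\mathcal A$. Rescale them to matrices $X_E,X_V$ whose nonzero off-diagonal entries are $1$.

Split $E_\ell$ into the set $E_\ell^{\downarrow}$ of edges between $V_{\ell-1}$ and $V_\ell$ and the set $E_\ell^{\leftrightarrow}$ of edges inside $V_{\ell-1}$. The set $V_0$ is controlled, since $[X_V]_{y_v}=U_{V_0}$. We show by induction on $\ell\ge1$ that $V_\ell$ and $E_\ell^\downarrow$ are controlled and that $S_{E_\ell^\downarrow},S_{E_\ell^\leftrightarrow}\in\mathcal A$. The monomial of a walk now contains the bits of all its nodes and edges.

*Step 1: the matrix $S_{E_\ell}$.* By $(*)$, the function
$$g=\langle W_\ell\rangle_{V_0,\dots,V_{\ell-2},\,E_1^\downarrow,\dots,E_{\ell-1}^\downarrow}$$
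has the form (3). For each $1\le i<\ell$, subtract from $X_E$ the following three matrices and their transposes: $U_{E_i^\downarrow}$, $S_{E_i^\leftrightarrow}$, and $S_{E_i^\leftrightarrow}$ with $V_{i-1}$ complemented. Call the result $X'$.

The matrix $X'$ flips an edge $uw\in E_i$ with $i<\ell$ only if $uw\in E_i^\leftrightarrow$ and $y_u\ne y_w$. Such a flip does not change $g$, because every term of $g$ that contains $x_{uw}$ also contains $y_uy_w$ or $(1-y_u)(1-y_w)$. Hence $[X']_g=S_{E_\ell}$.

*Step 2: the set $E_\ell^\downarrow$.* On a node, let $\beta=2\phi\phi^\top-I$. This matrix is symmetric and traceless, and $\beta^2=I$. The algebra contains
$$\Gamma=(-1)^{\Lambda_V}\exp\big(\tfrac{\mathrm i\pi}2\,\beta[V_{\ell-1}]\big).$$
It acts as a scalar on each node of $V_{\ell-1}$ and as $\beta$ on every other node.

Let $y=|1\rangle\langle1|$ and $\delta=y-\beta y\beta$. Since $0<p_V<1$, the matrix $\delta$ is nonzero. It is real, symmetric and traceless, so $\delta^2=cI$ with $c>0$. Writing $w$ for the endpoint in $V_\ell$, we have
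$$S_{E_\ell}-\Gamma S_{E_\ell}\Gamma^{-1}=\sum_{e=uw\in E_\ell^\downarrow}y_u\,\delta_w\,\sigma_e .$$
Adding the same matrix with $V_{\ell-1}$ complemented gives $D=\sum_{e=uw\in E_\ell^\downarrow}\delta_w\sigma_e\in\mathcal A$. The $\delta_w$ commute with each other, so
$$d:=DD^\top-D^\top D=c\sum_{e\in E_\ell^\downarrow}(2x_e-1).$$
Consequently $[X_E]_d=U_{E_\ell^\downarrow}$ and $[S_{E_\ell}]_d=S_{E_\ell^\downarrow}$. Subtraction gives $S_{E_\ell^\leftrightarrow}$.

*Step 3: the set $V_\ell$.* A walk of length $\ell$ reaches $V_\ell$ only if it is a shortest path. Therefore
$$g'=\langle W_\ell\rangle_{V_0,\dots,V_{\ell-1},\,E_1^\downarrow,\dots,E_\ell^\downarrow}=r'+\sum_{u\in V_\ell}c_uy_u,$$
where $c_u\ge1$ and $r'$ depends on no node of $V_\ell,\dots,V_L$. Thus
$$\Big[X_V-\sum_{i<\ell}(U_{V_i}+U_{V_i}^\top)\Big]_{g'}=U_{V_\ell}.$$
This completes the induction. Summing over $\ell$ gives $R$ and $S$. ∎

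**Lemma A.3.3.** *If $y_v,R,S\in\mathcal A$, then the hypotheses of Lem. A.2.1 hold for every $n$.*

*Proof.* Let $U$ be $S$ with all nodes complemented. On states with no lit node, $U$ and $U^\top$ act as $U_E$ and $U_E^\top$. Hence
$$O=e^{\vartheta_V(R-R^\top)}\,e^{\vartheta_E(U-U^\top)}$$
maps $|\emptyset\rangle$ to $\psi$, and (2) holds.

*A pointer.* On a state with exactly two lit nodes $u,w$, the matrix $SS^\top$ acts as $\mathbf 1[uw\in x]$, and $S^\top S$ acts as $\mathbf 1[uw\in E\setminus x]$. Put $Q=R^\top SS^\top R$ and $Q'=R^\top S^\top SR$. Then
$$Q|x,u\rangle=\sum_{w:\,uw\in x}\big(|x,u\rangle+|x,w\rangle\big),\qquad Q'|x,u\rangle=\sum_{w:\,uw\in E\setminus x}\big(|x,u\rangle+|x,w\rangle\big).\tag{4}$$
Define
$$M_0=y_vR,\qquad M_1=(Q-I)M_0,\qquad M_{j+1}=(Q-2I)M_j-M_{j-1}\quad(j\ge1).$$
For a root path $P=(p_0,\dots,p_k)$, induction with (4) gives
$$M_j|P\rangle=|P,p_j\rangle\qquad(0\le j\le k).$$

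Each $M_j$ raises the number of lit nodes by exactly one, and it preserves $x$ when applied to any $|x\rangle$. So $M_j^\top|x,u\rangle$ is a multiple of $|x\rangle$. For distinct $i,j\le k$, the matrix $C_{ij}=M_j^\top Q'M_i$ therefore satisfies
$$C_{ij}|P\rangle=\langle P,p_j|Q'|P,p_i\rangle\,|P\rangle=\mathbf 1[p_ip_j\in E\setminus P]\,|P\rangle.\tag{5}$$

*Extending and shortening a path.* Let $d_x(u)$ be the degree of $u$ in the edge set $x$. By (4),
$$R^\top y_vQR\,|x\rangle=2d_x(v)\,|x\rangle,\qquad R^\top Q^2R\,|x\rangle=4\sum_ud_x(u)^2\,|x\rangle .$$
For $k\ge1$, a polynomial $Z_k$ in these two matrices thus acts on the vectors $|x\rangle$ as the indicator of
$$d_x(v)=1\quad\text{and}\quad\sum_ud_x(u)^2=4k-2 .$$
Root paths of length $k$ satisfy both conditions. Put $Z_0=I$.

Let $P$ be a root path of length $k\ge1$. Adding an edge whose endpoints have degrees $a,b$ raises the sum of squares by $2(a+b)+2$. This equals $4$ exactly when the edge joins an end of $P$ to a node outside $P$. The condition $d_x(v)=1$ excludes the root end. Hence $Z_{k+1}U|P\rangle$ is the sum of all extensions of $P$ by one node. The same is immediate for $k=0$.

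For $k\ge1$, deleting an edge from a root path of length $k+1$ lowers the sum of squares by $4$ exactly when it is the first or last edge. Again $d_x(v)=1$ excludes the first. For $k=0$ there is only one edge to delete. By (5), we may therefore take
$$\mathrm{PUSH}_{k,J}=\Big(\prod_{j\in J}C_{j,k+1}\Big)Z_{k+1}U,\qquad \mathrm{POP}_k=Z_kU^\top .\qquad∎$$

Lemmas A.3.2, A.3.3 and A.2.1 show that the two balls are isomorphic. ∎

### A.4. Proof of Thm. 4.2.1

The graph $G_s-v$ has exactly one cycle, and the $u_i$ are its nodes at distance $L-1$ from $v$ in $G_s$. An isomorphism would therefore identify $s$ and $s'$ up to rotation and reflection. Each cyclic word contains $22$ exactly once. In $s$, the remaining letters read $0101201$ in one direction and $1021010$ in the other. In $s'$, they read $0120101$ in one direction. Hence the graphs are not isomorphic.

Since the snapshots are independent, it suffices to compare the laws of a single tree. A walk of length at most $L$ can reach $z_i$ only in its last step. So the unfolding tree is unchanged if each $z_i$ is split into two leaves carrying the same bit. The footprint then becomes a tree with nine branches at $v$. Let $b_i$ be the isomorphism type of the $i$-th branch, including all its bits other than $y_v$. The unfolding tree is determined by $y_v$ and the multiset $\{\!\{b_1,\dots,b_9\}\!\}$, and these two are independent.

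Introduce a commuting variable $\xi_b$ for each type $b$. For $c\in\{0,1,2\}$ and a branch with $s_i=c$, define the $2\times2$ matrix
$$N_c(a,a')=\pi_V(a')\;\mathbb E\big[\xi_{b_i}\mid y_{z_{i-1}}=a,\ y_{z_i}=a'\big],$$
with indices modulo $9$. It depends only on $c$. Given the bits of the $z_i$, the branches are independent. The generating polynomial of the multiset is therefore
$$\mathbb E\prod_i\xi_{b_i}=\operatorname{tr}(N_{s_1}\cdots N_{s_9}).$$

With $A=N_0N_1$ and $B=N_2$, the two words give $\operatorname{tr}(A^2BAB^2)$ and $\operatorname{tr}(A^2B^2AB)$. By Cayley–Hamilton, $A^2$ is a linear combination of $I$ and $A$, and $B^2$ is a linear combination of $I$ and $B$. It remains to check that
$$\operatorname{tr}(A^iBAB^j)=\operatorname{tr}(A^iB^jAB)\qquad(i,j\in\{0,1\}).$$
In each of the four cases, the two products are cyclic shifts of each other. ∎

### A.5. Proof of Thm. 4.3.1

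By Lem. A.3.1, $U:=U_E\in\mathcal A$. The matrix $O=e^{\vartheta_E(U-U^\top)}$ gives (2). In particular, both balls have the same number $m=\langle\emptyset|U^\top U|\emptyset\rangle$ of edges. Hence
$$|x|=\tfrac12(UU^\top-U^\top U+mI)\in\mathcal A .$$

The color of $v$ after $L$ rounds of 1–WL determines its tree of non-backtracking walks of length at most $L$ [21, Lem. 2.6]. If that tree has height less than $L$, the component of $v$ has no cycle and is isomorphic to it. Comparing its size with $|x|$ shows whether there are active edges elsewhere. So for every rooted tree of height less than $L$, the algebra contains the indicator that $x$ is a copy of that tree rooted at $v$.

For $k\le L-1$, let $I_k$ be the indicator of the root paths of length $k$. For $j<k$, let $I_{k,j}$ be the indicator of such paths with one extra leaf attached at $p_j$. For $k\le L-2$, the matrix $A_k=I_{k+1}UI_k$ extends a root path in all possible ways, and $A_k^\top$ serves as $\mathrm{POP}_k$.

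Let $o_j(P)$ be the number of neighbors of $p_j$ outside $P$. We claim that $o_jI_k\in\mathcal A$ for $j<k\le L-1$. The matrix
$$D_{k,j}=I_kU^\top I_{k,j}UI_k$$
attaches a leaf at $p_j$ and then deletes an edge so as to leave a root path of length $k$. If $j\le k-2$, the deleted edge must be the new one, so $D_{k,j}=o_jI_k$. If $j=k-1$, the last edge of $P$ may be deleted instead. This adds, once each, the other root paths with the same first $k$ nodes. Thus
$$o_{k-1}I_k=D_{k,k-1}-A_{k-1}A_{k-1}^\top+I_k,$$
which proves the claim.

Now let $j<k\le L-2$. When $P$ is extended by a node $u$, the value $o_j$ drops by one if $u$ is adjacent to $p_j$, and it is unchanged otherwise. Filtering $A_k$ successively by the functions $-o_j(I_k+I_{k+1})$, $j\in J$, therefore gives $\mathrm{PUSH}_{k,J}$.

Lemma A.2.1 with $n=L$ proves part 1, since every image of $F$ lies in the $L$-ball. In part 2, both graphs equal their $L$-balls. For $k\ge L-1$, the zero matrix serves as both $\mathrm{PUSH}_{k,J}$ and $\mathrm{POP}_k$. The lemma then applies for all $n$. ∎

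### A.6. Proof of Thm. 5.1.2

Suppose that two footprints have the same trace law and that their target values are at distance $\eta>0$. Every DGNN has the same output law on both. So Def. 5.1.1 fails for $\varepsilon<\eta/2$ and $\lambda<1/2$.

Conversely, let $\tau$ depend only on the trace law. Only finitely many laws occur in $\mathcal D$, since there are finitely many balls. Choose $w$ such that distinct laws already differ on $w$ consecutive snapshots. The bits of a ball form an irreducible finite Markov chain. By the ergodic theorem, the empirical distribution of length-$w$ windows in the trace converges almost surely to their true distribution. Hence, for some $T$, choosing the nearest window distribution identifies the law with probability at least $1-\lambda$, for every footprint in $\mathcal D$. This gives a function of $(\mathbf T_v^L(t))_{t\le T}$ that equals $\tau(G,v)$ with that probability.

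To realize this function, we encode trees by numbers, as in [1]. Only finitely many depth-$i$ trees occur at nodes within distance $L-i$ of a root. At depth $0$, the attribute is itself an integer code. Suppose that $h^{(i-1)}$ encodes the trees of depth $i-1$ by distinct nonnegative integers. The relevant degrees are less than $N$, so
$$\mathrm{AGGREGATE}^{(i)}=\sum_u(N+1)^{h_u^{(i-1)}},$$
summed over the neighbors, determines the multiset of their codes. A polynomial $\mathrm{COMBINE}^{(i)}$ interpolates the finitely many required codes of depth $i$.

Let the final codes lie in $\{0,\dots,M\}$, with $0$ reserved for an absent root, and put $f(q,h)=(M+1)q+h$. Then $q_v(T)$ determines the trace up to time $T$. A polynomial $\mathrm{READOUT}$ interpolates the desired outputs.

Statements 1 and 2 follow from Thms. 4.1.1 and 4.3.1. ∎
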